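# The Critical Window: Learning Before the Labels Have Arrived

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agnostic PAC learning when labels arrive after exponential delays whose unknown rates may depend arbitrarily on the example and its label. How long must a learner wait before censoring stops costing samples? Take the longest mean delay as the unit of time, and put $N=n/(d+\ln(1/\delta))$ for $n$ samples, VC dimension $d$ and confidence $1-\delta$. The censored fraction drops below the sampling error at time $\frac12\ln N$. We prove that the answer is $c_*\ln N+O(1)$, where $c_*=\frac2\pi(1-\sin x_0)\approx0.2078$ and $\cos x_0=x_0$. This follows from a formula for the minimax excess risk that is tight up to absolute constants, uniformly in the window, the sample size and the class. An explicit signed pseudo-label attains it without an oracle. Saving a constant fraction of the wait takes $\Theta(\ln N)$ delay bins. The number of expedited labels needed for the uncensored rate falls from a power of $N$ to zero at the critical window.

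## I. Introduction

A learner with delayed labels must decide when to stop waiting. Gaikwad [1] takes the observation window $W$ as given and measures its cost by the Delay Complexity Dimension (DCD). The upper bounds there use an oracle for the posterior of a censored label, and they give the rate $n^{-1/2}$ at every fixed window. Without the oracle, the labels that arrive early form a biased sample.

The usual remedy is to wait until so few labels are missing that their values cannot matter. If only a tail bound on the delay is known, nothing better is possible. The synthetic model of [1] and the conversion model of Chapelle [2] have more structure, since their delays are memoryless. We keep this property, allow each example its own unknown rate, and ask: *what is the shortest window at which learning is as fast as with no censoring?*

**Contributions.**

1. **Matching bounds.** For every VC class, the minimax excess risk is, up to absolute constants,
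$$N^{-1/2}+\max_{0<\gamma\le1/2}N^{-\gamma}\exp\Bigl(-\frac W2\cot\frac{\pi\gamma}2\Bigr)$$
(Theorems 5 and 8).
2. **The critical window.** The uncensored rate holds exactly when $W\ge c_*\ln N-O(1)$. This is 58% shorter than the usual wait. At a fixed window the sample complexity is superpolynomial in $1/\varepsilon$, even on instances whose DCD is at most $2d$ (Theorem 15, Remark 16).
3. **Quantization.** With a fixed number $M$ of delay bins, the critical window is $\frac12\ln N-(M-1)\ln\ln N+O(1)$. For a window $\theta\ln N$ with $c_*<\theta<\frac12$, order $\ln N$ bins are necessary and sufficient (Theorems 13 and 15).
4. **Active expedition.** We determine the minimax risk for every budget of expedited labels. Combining expedition with extrapolation gains only a constant factor over the better of the two (Theorem 14).

### A. Related Work

**Delayed labels and insufficient follow-up.** Chapelle [2] fits a parametric model for the delay rate. Estimating the eventual fraction of positives is the cure-rate problem, studied under sufficient follow-up by Maller and Zhou [3] and through extreme-value extrapolation by Escobar-Bach and Van Keilegom [4]. Greenshtein [5] treats survey nonresponse with nonparametric mixtures of truncated geometric laws, a discrete relative of our model. We know of no earlier sharp threshold on the window in such mixture models.

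**Extrapolating mixtures of exponentials.** The closest analytic result is due to Brown and Grabovsky [6]. Two completely monotone functions that agree to relative precision $\epsilon$ in $L^2(0,W)$ can differ by $\epsilon^{(2/\pi)\arcsin(W/t)+o(1)}$ at a fixed $t>W$, and by no more. Their exponent is the first term of our function $\Phi$. Our problem involves the whole tail, a floor on the rates, noise that decreases with time, and a window that grows with the precision. The threshold comes from the interaction of these features. Locating it within $O(1)$ requires bounds with no logarithmic loss.

**Linear functionals.** Donoho and Liu [7] and Polyanskiy and Wu [8] characterize the risk of estimating one linear functional by a modulus of continuity. Using complex analysis, [8] evaluates this modulus up to logarithms for unseen-species problems and finds transitions to the parametric rate. Our pairing of signed measures with linear estimators follows that viewpoint. Weights of alternating sign go back to Good and Toulmin [9]. We obtain ours from a Carleman formula, a classical device of analytic continuation [10].

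## II. Setup and the Extrapolation Error

**Data and observation model.** Let $\mathcal H$ be a pointwise measurable class of $\{0,1\}$-valued functions with VC dimension $d\ge1$, and let $R(h)=\mathbb P(h(X)\ne Y)$.

**Assumption 1 (Memoryless delays).** The triple $(X,Y,\Lambda)$ has an arbitrary law with $Y\in\{0,1\}$ and $\Lambda\in[1,\infty)$. Given the triple, the delay $D$ is exponential with rate $\Lambda$.

The floor $\Lambda\ge1$ is known and fixes the unit of time. The learner receives $n$ independent copies of $(X,A,AY,AD)$, where $A=\mathbf 1\{D\le W\}$. It never sees $\Lambda$.

**Key quantities.** Put $d_\delta=d+\ln(1/\delta)$, $N=n/d_\delta$ and $\kappa=\frac1\pi\ln N$. We assume throughout that $\delta\le1/8$, $W\ge1$ and $N\ge e^5$.

Let $\varepsilon^*(W)$ be the infimum of all $\varepsilon$ for which some learner achieves $R(\hat h)-\inf_{\mathcal H}R\le\varepsilon$ with probability at least $1-\delta$ under every law in Assumption 1. Learners may be randomized and improper. The constants $c,C$ and those in $\asymp$ are absolute unless subscripted by a parameter. We write $\Delta_\lambda$ for the unit mass at $\lambda$.

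**Definition 2 (Extrapolation error).** Let
$$\rho=\rho(N,W)=\max_{0<\gamma\le1/2}N^{-\gamma}e^{-\frac W2\cot(\pi\gamma/2)}.$$

Substituting $t=W/\sin\pi\gamma$ gives $\rho=\max_{t\ge W}e^{-\Phi(t)}$, where
$$\Phi(z)=\kappa\arcsin\frac Wz+\frac z2\Bigl(1+\sqrt{1-W^2/z^2}\Bigr).$$
With principal branches, $\Phi$ is analytic off $[-W,W]$.

**Proposition 3 (Values of $\rho$).**

(i) $\rho(N,c_*\ln N)=N^{-1/2}$, and $\rho(N,W+s)\le e^{-s/2}\rho(N,W)$ for $s\ge0$.

(ii) If $W\le\kappa$, then
$$\ln(1/\rho)=2\kappa\arcsin\sqrt{W/(4\kappa)}+\sqrt{\kappa W-W^2/4}.$$

*Proof.* The term indexed by $\gamma$ is at most $N^{-1/2}$ exactly when $W/\ln N\ge(1-2\gamma)\tan(\pi\gamma/2)$. With $x=\pi(\frac12-\gamma)$, the right side is $\frac{2x}\pi\cdot\frac{1-\sin x}{\cos x}$. Its logarithmic derivative is $1/x-1/\cos x$, so its maximum is at $x_0$ and equals $c_*$. The second claim in (i) holds because the cotangent is at least 1.

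For (ii), put $\phi=\pi\gamma$. The convex function $\kappa\phi+\frac W2\cot\frac\phi2$ is minimized at $\sin^2\frac\phi2=W/(4\kappa)$. ∎

Since $c_*<1/\pi$, the range $W\le\kappa$ contains the critical window.

**Lemma 4 (Properties of $\Phi$).** Let $1\le W\le\kappa$, let $\Psi(z)=\Phi(z)-z$, and let $T$ minimize $\Phi$ on $[W,\infty)$.

(a) $\operatorname{Re}\Psi$ is bounded and vanishes on the imaginary axis. For $0<s<W$,
$$\Phi(s\pm i0)=\tfrac12\ln N+\tfrac s2\mp i\vartheta(s),\qquad \vartheta(s)=\kappa\operatorname{arccosh}\tfrac Ws-\tfrac12\sqrt{W^2-s^2}.$$

(b) $\kappa W\le T^2\le\frac43\kappa W$ and $W\le\frac{\sqrt3}2T$. In particular $T-W\ge T/8$.

(c) $|e^{\Phi(z)}|\le1/\rho$ on the line $\operatorname{Re}z=T$.

(d) $\Phi(t)-\Phi(T)\ge(t-T)^2/(2t)$ for $t\ge W$, and $\Phi(t)-\Phi(T)\le8(t-T)^2/T$ for $t\ge T$.

*Proof.* Part (a) follows from the boundary values of the two branches, together with $|\operatorname{Re}\arcsin|\le\pi/2$ and $|z-z\sqrt{1-W^2/z^2}|\le W$. The minimizer in Proposition 3(ii) has $\phi\le\pi/3$ and gives $T^2=\kappa W/(1-W/(4\kappa))$. This proves (b).

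Differentiation gives
$$\Phi'(z)=\frac12+\frac{1/2-\kappa W/z^2}{\sqrt{1-W^2/z^2}}.\tag{1}$$
Write $(1-u)^{-1/2}=\sum c_ju^j$, where the $c_j$ are positive and decreasing. For $|z|>W$,
$$\Psi'(z)=-\sum_{j\ge0}\Bigl(\frac\kappa Wc_j-\frac12c_{j+1}\Bigr)(W/z)^{2j+2}.$$
Hence $\Psi(z)=\sum_{j\ge0} b_jz^{-2j-1}$, with every $b_j\ge0$ and $b_0=\kappa W-W^2/4\ge T^2/2$. Thus $|\Psi(z)|\le\Psi(T)$ for $|z|\ge T$, which gives (c).

The series also gives $\Phi''(t)\ge T^2/t^3$, the second derivative of $(t-T)^2/(2t)$. For $t\ge T$, (1) and (b) give $\Phi''(t)\le2\kappa W(t^2-W^2)^{-3/2}\le16/T$. Since $\Phi'(T)=0$, part (d) follows. ∎

**Standard tools.** Besides the inequalities of Assouad, Pinsker and Bretagnolle–Huber [11], we use three results.

- *Paley–Wiener* [12]. A function analytic in a vertical strip, with uniformly bounded $L^2$ norms on vertical lines, has the form $S(z)=\int_{\mathbb R}p(u)e^{-uz}du$. It satisfies $\int |p|^2e^{-2ux}du=\frac1{2\pi}\int|S(x+iy)|^2dy$. If the strip is a right half-plane, then $p=0$ on $u<0$.
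- *Van der Corput* [13, Ch. VIII]. For real $\varphi$ on an interval, $|\int e^{i\varphi}|\le C/a$ if $\varphi'$ is monotone and $|\varphi'|\ge a$. Also $|\int e^{i\varphi}|\le C/\sqrt a$ if $\varphi''\ge a$.
- *VC maximal inequality* [14, Thms. 2.6.7, 2.14.1]. For i.i.d. pairs $(X_i,\zeta_i)$,
$$\mathbb E\sup_{h\in\mathcal H}\Bigl|\frac1n\sum_ih(X_i)\zeta_i-\mathbb E\,h(X)\zeta\Bigr|\le C\|\zeta\|_2\sqrt{d/n}.\tag{2}$$

## III. Main Results

Section III-A determines $\varepsilon^*(W)$. Sections III-B and III-C treat quantized delays and expedited labels. Section III-D collects the resulting regimes.

### A. Matching Bounds at Every Window

**Theorem 5 (Lower bound).** $\varepsilon^*(W)\ge c\,(N^{-1/2}+\rho)$.

The hard instances come from signed measures on the rates. For a signed measure $m$ on $[1,\infty)$, let $\|m\|$ be its total variation and put
$$f_m(t)=\int\lambda e^{-\lambda t}\,m(d\lambda),\qquad\mu(m)=\int dm=\int_0^\infty f_m,\qquad\chi(m)^2=\int_0^Wf_m^2\,e^t\,dt.$$

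**Lemma 6 (From measures to instances).** If $\|m\|\le1$ and $\chi(m)^2\le1/N$, then $\varepsilon^*(W)\ge\mu(m)/80$.

*Proof.* Assume $\mu=\mu(m)>0$. Let $d'=d$ if $d\ge\ln(1/\delta)$, and $d'=1$ otherwise. Draw $X$ uniformly from shattered points $x_1,\dots,x_{d'}$. Put $\nu=|m|/32+(\frac12-\|m\|/32)\Delta_1$. For $\sigma\in\{\pm1\}^{d'}$ set
$$\mathbb P_\sigma(Y=y,\ \Lambda\in\cdot\mid X=x_i)=\nu+(2y-1)\sigma_i\,m/32.$$
Each of these measures dominates $\Delta_1/4$. Since $\mathbb P_\sigma(Y=1\mid x_i)=\frac12+\sigma_i\mu/32$, the excess risk is $\mu/16$ times the fraction of points at which the prediction disagrees with $\sigma$.

The censoring probability does not depend on $\sigma$. At $x_i$, the density of the outcome $(Y,D)=(y,t)$ is at least $e^{-t}/4$, and flipping $\sigma_i$ changes it by $\pm f_m(t)/16$. Bounding KL by the chi-square divergence, one observation at $x_i$ contributes at most $\chi(m)^2/32$. Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped. The laws of the whole data satisfy
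$$\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^{(i)}})\le d_\delta/32.\tag{3}$$

If $d\ge\ln(1/\delta)$, the average divergence is at most $1/16$, so the average total variation is below $1/5$. For uniform $\sigma$, Assouad's argument shows that the expected fraction of wrong points is at least $2/5$. The fraction therefore exceeds $1/5$ with probability at least $1/4>\delta$.

Otherwise the single divergence is at most $\frac1{16}\ln(1/\delta)$. By Bretagnolle–Huber, the learner errs with average probability at least $\frac14\delta^{1/16}>\delta$. ∎

*Proof of Theorem 5.* The measure $N^{-1/2}\Delta_1$ gives the first term. We may therefore assume $\rho\ge C_0N^{-1/2}$ for a large absolute constant $C_0$. Then $W\le\kappa$ by Proposition 3(i).

*Step 1: a function that is small on the window.* Define
$$\alpha(z)=\frac{\sqrt T}{z+T},\qquad G_1=\alpha\,e^{z-\Phi},\qquad G_2=\alpha\,e^{\Phi}/N,\qquad S=G_1+G_2.$$
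By Lemma 4(a), $S$ has the same limit on both sides of $(0,W]$, namely
$$S(s)=2\alpha(s)N^{-1/2}e^{s/2}\cos\vartheta(s).\tag{4}$$
By Morera's theorem, $S$ is analytic in $\operatorname{Re}z>0$.

On $0<\operatorname{Re}z<T+1$ the ratio $S/\alpha$ is bounded. Hence $S(z)=\int_{\mathbb R}p(u)e^{-uz}du$ there, and $p$ is real by conjugate symmetry. On the imaginary axis $|S|\le(1+1/N)|\alpha|$, and $\frac1{2\pi}\int|\alpha(iy)|^2dy=\frac12$. Letting $x\downarrow0$ in the Plancherel identity gives $\|p\|_2\le1$.

*Step 2: removing the forbidden rates.* Let $G(t)=\int_0^\infty p(u)e^{-ut}du$. The ratio $G_1/\alpha$ is bounded and analytic on $\operatorname{Re}z>W$, so the inverse transform $p_1$ of $G_1$ vanishes on $u<0$. The difference $p_2=p-p_1$ represents $G_2$ on the line $\operatorname{Re}z=T$. By Lemma 4(c),
$$\int_{\mathbb R}p_2(u)^2e^{-2uT}du\le(N\rho)^{-2}\le1/N.$$
For $0<t<T$ we have $S(t)-G(t)=\int_{-\infty}^0p_2e^{-ut}du$. For $t>T$ we have $G(t)-G_1(t)=\int_0^\infty p_2e^{-ut}du$. By Cauchy–Schwarz, each difference has modulus at most
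$$(N|t-T|)^{-1/2}.\tag{5}$$

*Step 3: the measure.* Let $m(d\lambda)=\lambda^{-1}p(\lambda-1)\,d\lambda$ on $[1,\infty)$. Then $\|m\|\le\|p\|_2\le1$ and $f_m(t)=e^{-t}G(t)$. By (4), (5) and Lemma 4(b),
$$\chi(m)^2=\int_0^WG^2e^{-t}dt\le\frac{8W}{NT}+\frac2{N(T-W)}\le\frac CN.$$
Since $G_2>0$ on $(W,T)$, (5) also gives
$$\int_W^\infty f_m\ge\int_W^\infty\alpha e^{-\Phi}dt-N^{-1/2}\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{|t-T|}}\ge c\rho-CN^{-1/2}.$$
The last step uses $\alpha\ge1/(3\sqrt T)$ and $e^{-\Phi}\ge e^{-8}\rho$ on $[T,T+\sqrt T]$.

Finally, $|\int_0^Wf_m|\le\chi(m)$ by Cauchy–Schwarz. For large $C_0$ we conclude that
$$\|m\|\le1,\qquad\chi(m)\le CN^{-1/2},\qquad\mu(m)\ge\max\{c\rho,\ \chi(m)\}.\tag{6}$$
Apply Lemma 6 to a constant multiple of $m$. ∎

**Remark 7 (Rates determined by the example).** Suppose there are $d$ disjoint infinite sets on which $\mathcal H$ realizes every labeling that is constant on each set. Halfspaces have this property. Then our lower bounds hold even when $\Lambda=\lambda(X,Y)$ is an unknown deterministic function.

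To see this, replace $x_i$ by $J$ points of the $i$th set. For each point and label, draw a rate once from the conditional law in Lemma 6. Unless a point repeats, which has probability at most $n^2/J$, the data can be coupled with those of Lemma 6 with independent uniform indices attached. The excess risk is still $\mu/16$ times the fraction of wrong points. Both failure probabilities in the lemma exceed $\delta$ strictly, so a large $J$ suffices.

**Theorem 8 (Oracle-free upper bound).** $\varepsilon^*(W)\le C\,(N^{-1/2}+\rho)$. The bound is attained by a proper learner with pseudo-labels $AYg(D)$, where $g$ depends only on $N$ and $W$.

We first record the standard uniform median-of-means argument [15].

**Lemma 9 (Learning from signed pseudo-labels).** Suppose the learner has i.i.d. pairs $(X_i,\xi_i)$ with $|\mathbb E[\xi-Y\mid X]|\le b$ and $\mathbb E\xi^2\le v^2$, where $v\ge1$. Then it can achieve excess risk $4b+Cv/\sqrt N$ with probability at least $1-\delta/2$.

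*Proof.* The loss $\ell_h=h(X)(1-2\xi)$ has mean within $2b$ of $R(h)-\mathbb EY$. Split the sample into $k=\lceil8d_\delta\rceil$ equal blocks, discarding any remainder. Let $U_j(h)$ be the centered mean of $\ell_h$ on block $j$. Put
$$u=C_1v/\sqrt N,\qquad\psi(x)=\min\{1,(|x|/u-1)_+\},\qquad V=\sup_h\frac1k\sum_j\psi(U_j(h)).$$
Chebyshev's inequality gives $\mathbb E\psi(U_j(h))\le Cv^2k/(nu^2)$. Symmetrization, contraction and (2) bound the expected supremum of the centered average by $Cv\sqrt{d/n}/u$. Thus $\mathbb EV\le1/4$ for large $C_1$.

By bounded differences, $\mathbb P(V\ge\frac12)\le e^{-k/8}\le\delta/2$. When $V<\frac12$, the median block mean of every $\ell_h$ is within $2u$ of $\mathbb E\ell_h$. Return a hypothesis that minimizes this median to within $u$. ∎

We now define the weight. For $1\le W\le\kappa$, put $\beta(z)=zT/(z+T)^2$ and $\omega(t)=e^{-\Phi(t)}/\beta(t)$. On $(0,W)$ let $g=1+\tilde g$, where
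$$\tilde g(s)=\frac{\sqrt N}\pi\,e^{s/2}\beta(s)\sin\vartheta(s)\int_W^\infty\frac{\omega(t)}{t-s}\,dt.\tag{7}$$

**Lemma 10 (Bias and variance).** For every $\lambda\ge1$,
$$\Bigl|1-\int_0^Wg(s)\lambda e^{-\lambda s}ds\Bigr|\le C\rho,\qquad\int_0^W\tilde g(s)^2\lambda e^{-\lambda s}ds\le CN\rho^2.$$

*Proof. Step 1: two integrals.* Put $x=(t-T)^2/(2t)$. Then $1+T/t\le1/\beta(t)=4+2x/T\le4+2x$. Lemma 4(d) gives
$$(1+T/t)\,\omega(t)\le(4+2x)^2e^{-x}\rho\le C\rho\,e^{-x/2}.$$
Splitting at $t=2T$ shows that $\int_0^\infty e^{-x/2}dt\le C\sqrt T$. Consequently
$$\int_W^\infty(1+T/t)\,\omega(t)\,dt\le C\rho\sqrt T,\qquad\int_W^\infty\frac{\omega(t)}{\sqrt{t-W}}\,dt\le C\rho.\tag{8}$$
For the second bound, note that $e^{-x/2}\le e^{-cT}$ when $t\le(W+T)/2$, and that $t-W\ge T/16$ otherwise.

*Step 2: variance.* The function $s\mapsto1/(t-s)$ has norm at most $(t-W)^{-1/2}$ in $L^2(0,W)$. By Minkowski's inequality and (8), the integral in (7) has $L^2(0,W)$ norm at most $C\rho$.

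It remains to check that $\beta(s)^2\lambda e^{-\lambda s}\le e^{-s}$. For $s\ge1$, use $\lambda e^{-\lambda s}\le e^{-s}$ and $\beta\le1$. For $s<1$, use $\lambda e^{-\lambda s}\le1/(es)$ and $\beta(s)\le s$.

*Step 3: an identity for the bias.* Let $F(z)=\lambda e^{-\lambda z}\beta(z)e^{\Phi(z)}$. Since $\lambda\ge1$, the ratio $F/\beta$ is bounded on the right half-plane slit along $(0,W]$. Cauchy's formula on this domain and Lemma 4(a) give, for $t>W$,
$$F(t)=\frac{\sqrt N}\pi\int_0^W\frac{\lambda e^{-\lambda s}e^{s/2}\beta(s)\sin\vartheta(s)}{t-s}\,ds+I(t),\qquad I(t)=\frac1{2\pi}\int_{\mathbb R}\frac{F(iy)}{t-iy}\,dy.$$
Multiply by $\omega(t)$ and integrate over $t>W$. Step 2 justifies Fubini's theorem. The left side becomes $e^{-\lambda W}$, so
$$1-\int_0^Wg(s)\lambda e^{-\lambda s}ds=\int_W^\infty\omega(t)I(t)\,dt.$$
By (8), it suffices to prove that $|I(t)|\le C(1+T/t)/\sqrt T$, uniformly in $\lambda$.

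*Step 4: the oscillatory integral.* By conjugate symmetry we consider only $y>0$. Write $F(iy)=\lambda\beta(iy)e^{-i\varphi(y)}$ with $\varphi$ real, and put $a(y)=\kappa W/(y\sqrt{y^2+W^2})$. By (1),
$$\varphi'=\lambda-\frac12-\frac y{2\sqrt{y^2+W^2}}-a,\qquad\varphi''=\frac ay+\frac{\kappa W-W^2/2}{(y^2+W^2)^{3/2}}\ge\frac ay.$$
Fix $u=2^j$ with $j\in\mathbb Z$, and let $a_0=a(uT)$. On $[uT,2uT]$ we have $a_0/4\le a\le a_0$. Let $E$ be any subinterval.

If $\lambda\ge2(1+a_0)$, the first-derivative test gives $\lambda|\int_Ee^{-i\varphi}|\le C$. Otherwise the second-derivative test bounds the same quantity by $C(1+a_0)\sqrt{uT/a_0}$. Lemma 4(b) gives $uTa_0\le T/u$ and $uT/a_0\le\frac43u^2(1+u)T$. In both cases,
$$\lambda\Bigl|\int_Ee^{-i\varphi}dy\Bigr|\le C\sqrt T\,(u^{-1/2}+u^{3/2}).$$

On $[uT,2uT]$, the amplitude $\beta(iy)/(t-iy)$ has modulus at most $C\frac{1+T/t}T\cdot\frac u{(1+u)^3}$. Its logarithmic derivative has modulus at most $4/y$, so its total variation obeys the same bound. Integrating by parts and summing over $j$ gives
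$$|I(t)|\le C\,\frac{1+T/t}{\sqrt T}\sum_{u\in2^{\mathbb Z}}\frac{u^{1/2}+u^{5/2}}{(1+u)^3}.$$
The series converges. ∎

*Proof of Theorem 8.* If $W\le\kappa$, apply Lemma 9 to $\xi=AYg(D)$. Conditioning on $(X,Y,\Lambda)$ and using Lemma 10 gives $b\le C\rho$ and $v^2\le C(1+N\rho^2)$. If $W>\kappa$, shorten the window to $\kappa$, where $\rho\le N^{-1/2}$. ∎

**Remark 11 (Above the threshold).** For $W\le\kappa$ we have $\mathbb E(\xi-Y)^2\le CN\rho^2+e^{-W}$. The term $\gamma=\frac12$ in Definition 2 shows that $e^{-W}\le N\rho^2$. By (2),
$$\mathbb E\sup_h\Bigl|\frac1n\sum_ih(X_i)(\xi_i-Y_i)\Bigr|\le C\rho.$$
So when $W-c_*\ln N\to\infty$, the pseudo-labels reproduce the *uncensored* empirical risk differences up to $o(N^{-1/2})$.

The learner uses only the arrivals of positive labels. Theorems 5 and 8 therefore also hold when negatives are never reported, as in conversion logs.

### B. Shortening the Window via Quantization

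Suppose the learner fixes times $0=t_0<t_1<\dots<t_M\le W$ in advance. It receives the label when $D\le t_M$, and in place of $D$ it sees only the bin $(t_{j-1},t_j]$ containing $D$. Let $\varepsilon^*_{\rm bin}(W,M)$ be the minimax risk under the best choice of times. The basic observation model of [1] is the case $M=1$.

**Lemma 12 (Step functions with prescribed moments).** For $k\ge1$, every bounded interval has a partition into $4k$ subintervals with the following property. For each $g\in L^2$ there is a step function $\bar g$ on the partition with $\|\bar g\|_2\le2\|g\|_2$ and $\int\bar gQ=\int gQ$ for all polynomials $Q$ of degree at most $k$.

*Proof.* Work on $[-1,1]$ with breakpoints $\cos(\pi j/(4k))$. Let $\Pi$ be the orthogonal projection onto step functions. Each cell $[a,b]$ satisfies $b-a\le\frac\pi{4k}\sqrt{(1+b)(1-a)}$. On the cell, therefore,
$$\frac{(x-a)(b-x)}{1-x^2}\le\frac{(b-a)^2}{(1+b)(1-a)}\le\frac{\pi^2}{16k^2}.$$
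Expansion in Legendre polynomials gives
$$\int_a^b(Q-\Pi Q)^2\le\frac12\int_a^b(x-a)(b-x)Q'^2,\qquad\int_{-1}^1(1-x^2)Q'^2\le k(k+1)\|Q\|_2^2.$$
Hence $\|Q-\Pi Q\|_2^2\le\frac34\|Q\|_2^2$, and so $\|Q\|_2\le2\|\Pi Q\|_2$. The functional $\Pi Q\mapsto\int gQ$ is thus well defined, with norm at most $2\|g\|_2$. Take $\bar g$ to be its Riesz representer. ∎

**Theorem 13 (Bins versus waiting).**

(i) For every $M\ge1$,
$$\varepsilon^*_{\rm bin}(W,M)\ge c\,e^{-W}(2e)^{-M}\binom{\lceil W\rceil+M-1}{M-1}^{-1}.$$

(ii) If $W\ge2M$, then $\varepsilon^*_{\rm bin}(W,M)\asymp_MN^{-1/2}+W^{1-M}e^{-W}$.

(iii) For $1\le s\le\ln N$, the window $c_*\ln N+2s$ and at most $C(\ln N)^2/s$ bins suffice for excess risk $CN^{-1/2}$.

*Proof.* (i) The proof of Lemma 6 applies to binned data with $\chi(m)^2$ replaced by
$$\sum_j\Bigl(\int_{t_{j-1}}^{t_j}f_m\Bigr)^2\Big/\int_{t_{j-1}}^{t_j}e^{-t}dt.$$
Let $L=\lceil W\rceil$ and $z_j=e^{-t_j/L}$. Let $Q(z)=\sum_{k<M}Q_kz^k$ interpolate $z^{-L}$ at $z_1,\dots,z_M$. Put
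$$m=\sum_{k<M}Q_k\Delta_{1+k/L}+(1-Q(1))\Delta_{\lambda'}.$$
Then $\mu(m)=1$ and $\int_0^{t_j}f_m=(Q(1)-1)e^{-\lambda't_j}$. The binned divergence is therefore as small as we wish for large $\lambda'$. Also $\|m\|\le1+2\sum_k|Q_k|$.

In Newton's form of $Q$, the $k$th divided difference has modulus at most $\binom{L+k-1}ke^{W+k}$, by the mean value theorem. The absolute values of the coefficients of $\prod_{j\le k}(z-z_j)$ sum to at most $2^k$. Hence
$$\sum_k|Q_k|\le e^W(2e)^{M-1}\binom{L+M-1}{M-1}.$$
Apply the binned form of Lemma 6 to $m/\|m\|$.

(ii) The lower bound follows from (i) and Theorem 5. For the upper bound, take $t_j=W-M+j$ and define weights $w_j$ by
$$r(\lambda)=e^{-\lambda W}\Bigl(\frac{e-e^\lambda}{e-1}\Bigr)^{M-1}=\sum_jw_je^{-\lambda t_j}.$$
Then $\sum_jw_j=r(0)=1$. The pseudo-label $Y\sum_jw_j\mathbf 1\{D\le t_j\}$ is bounded by $C_M$ and has conditional mean $Y(1-r(\Lambda))$. For $x\ge0$,
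$$|r(1+x)|\le C_Me^{-W}x^{M-1}e^{-xW/2}\le C_MW^{1-M}e^{-W}.$$
Lemma 9 gives the claim.

(iii) Let $g$ be the weight of Lemma 10 for the window $W_0=c_*\ln N$, extended by zero. Its bias is at most $CN^{-1/2}$, and $\int g^2e^{-t}dt\le C$. Let $g_s=1$ on $(0,s]$ and $g_s(t)=g(t-s)$ for $t>s$. This shift multiplies the bias at rate $\lambda$ by $e^{-\lambda s}$.

Apply Lemma 12 to $g_s$, with $k=\lceil\log_2N\rceil$, on each block $(js,(j+1)s]$ for $1\le j\le\lceil W_0/s\rceil$. Keep the value 1 on $(0,s]$. The resulting step function $\bar g$ uses $1+4k\lceil W_0/s\rceil$ bins, all within $(0,W_0+2s]$.

For the variance, $e^{-t}$ varies by a factor $e^s$ on each block, so
$$\int\bar g^2\lambda e^{-\lambda t}dt\le1+4e^s\int_s^\infty g_s^2e^{-t}dt=1+4\int g^2e^{-t}dt\le C.$$

For the bias, $|\lambda e^{-\lambda z}|\le1$ on the disc of radius $s$ about the midpoint of a block, since $\operatorname{Re}z\ge\frac12$ there. The Taylor polynomial of degree $k$ thus has error at most $2^{-k}$ on the block. Replacing $g_s$ by $\bar g$ changes the bias by at most
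$$2^{-k}\|\bar g-g_s\|_1\le\frac3N\sqrt{W_0+s}\,\|g\|_2\le\frac{C\sqrt{\ln N}\,e^{W_0/2}}N\le CN^{-1/2}.$$
Lemma 9 completes the proof. ∎

### C. Active Expedition

We return to exact arrival times. After the window closes, the learner may adaptively reveal the labels of up to $B\ge1$ censored examples. Let $\varepsilon^*_{\rm exp}(W,B)$ be the minimax risk.

**Theorem 14 (Expedition versus extrapolation).**
$$\varepsilon^*_{\rm exp}(W,B)\asymp N^{-1/2}+\min\bigl\{\rho,\ e^{-W}\sqrt{d_\delta/B}\bigr\}.$$

*Proof. Lower bound.* In the construction of Lemma 6, put $\tau=\int_W^\infty f_m$. At each point the censoring probability lies in $[e^{-W}/2,e^{-W}]$. Given censoring, each label has probability at least $1/4$, and flipping $\sigma_i$ changes this probability by at most $|\tau|e^W/8$. A query at $x_i$ thus adds at most $\tau^2e^{2W}/8$ to the $i$th divergence and nothing to the others.

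By the chain rule, (3) and the conclusion of Lemma 6 remain valid whenever
$$n\chi(m)^2+4Be^{2W}\tau^2\le d_\delta.$$
We may assume $B\le n$. The measure $\frac13N^{-1/2}\Delta_1$ satisfies this condition and gives the first term.

If $\rho\ge C_0N^{-1/2}$, take $m$ from (6), for which $|\tau|\le\mu(m)+\chi(m)\le2\mu(m)$. Multiplying $m$ by $c\min\{1,e^{-W}\sqrt{d_\delta/B}/\mu(m)\}$ gives the second term.

*Upper bound.* By Theorem 8, it suffices to achieve $C(N^{-1/2}+e^{-W}\sqrt{d_\delta/B})$. If $B<6d_\delta$, use $\xi=AY$, whose bias is at most $e^{-W}$.

Otherwise, query each censored example independently with probability $p=\min\{1,Be^W/(2n)\}$. The expected number of queries is at most $B/2$, so the budget is exceeded with probability at most $e^{-B/6}\le\delta/2$. We count that event as a failure. Set $\xi=Y$ for arrived labels, $\xi=Y/p$ for queried labels, and $\xi=0$ otherwise. This pseudo-label is unbiased and has $\mathbb E\xi^2\le2+2ne^{-2W}/B$. Apply Lemma 9. ∎

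### D. Structural Consequences and a Phase Diagram

Say that the *uncensored rate holds* along a sequence with $N\to\infty$ if the minimax risk is $O(N^{-1/2})$.

**Theorem 15 (Window regimes).**

(i) With exact arrival times, the uncensored rate holds if and only if $W\ge c_*\ln N-O(1)$.

(ii) If $W=\theta\ln N$ with $\theta\le c_*$, then $\varepsilon^*(W)\asymp N^{-\Gamma(\theta)}$, where
$$\Gamma(\theta)=\frac2\pi\arcsin\frac{\sqrt{\pi\theta}}2+\sqrt{\frac\theta\pi-\frac{\theta^2}4}.$$

(iii) For fixed $W$, the sample complexity as $\varepsilon\to0$ is
$$d_\delta\exp\Bigl(\frac\pi{4W}\bigl(\ln\tfrac1\varepsilon+O(1)\bigr)^2\Bigr).$$

(iv) With a fixed number $M$ of bins, the uncensored rate holds if and only if $W\ge\frac12\ln N-(M-1)\ln\ln N-O(1)$. For $W=\theta\ln N$ with $c_*<\theta<\frac12$, the number of bins needed for that rate is $\Theta_\theta(\ln N)$.

(v) If $c_*\ln N-W\to\infty$, then expedition restores the uncensored rate if and only if $B=\Omega(ne^{-2W})$.

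*Proof.* Parts (i)–(iii) combine Theorems 5 and 8 with Proposition 3. For fixed $W$, that proposition gives $\ln(1/\rho)=2\sqrt{\kappa W}+o(1)$.

The first claim of (iv) follows from Theorem 13(i) and (ii). If $W=\theta\ln N$ and $M=o(\ln N)$, Theorem 13(i) gives risk at least $N^{-\theta-o(1)}$. Theorem 13(iii) with $s=\frac12(\theta-c_*)\ln N$ gives the matching number of bins.

Part (v) follows from Theorem 14, since $\sqrt N\rho\to\infty$. ∎

The table lists the exponent of $1/N$ in the minimax risk, rounded to three decimals.

| $W/\ln N$ | 0.01 | 0.05 | 0.10 | 0.15 | $c_*$ | 0.50 |
|---|---|---|---|---|---|---|
| Fixed number of bins | 0.010 | 0.050 | 0.100 | 0.150 | 0.208 | 0.500 |
| Exact arrival times | 0.113 | 0.251 | 0.352 | 0.428 | 0.500 | 0.500 |

Part (v) describes a discontinuity. As $\theta\uparrow c_*$, the exponent of $N$ in the required budget tends to $1-2c_*\approx0.584$. At $\theta=c_*$ no expedited labels are needed.

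**Remark 16 (The value of the oracle).** In [1], $\mathrm{DCD}=d/\eta(W)$, where $\eta(W)$ is the fraction of $H(Y\mid X)$ that the observation reveals. On the instances of Lemma 6, $\mathbb P(Y=1\mid X)$ is within $1/32$ of $1/2$, and at most a fraction $1/e$ of the labels is censored. Hence $\eta(W)\ge\frac12$ and $\mathrm{DCD}\le2d$. Given the oracle posterior, Lemma 9 learns from $O(d_\delta/\varepsilon^2)$ samples. Theorem 15(iii) shows that removing the oracle has a superpolynomial cost on these instances.

**Remark 17 (Nearly equal rates).** A logarithmic window remains necessary when $\Lambda\in[1,b]$, for any fixed $b>1$. Define $m$ by
$$\lambda\,m(d\lambda)=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\Delta_{1+j(b-1)/k}.$$
Then $\|m\|\le1$ and $f_m(t)=e^{-t}2^{-k}(1-e^{-(b-1)t/k})^k$. It follows that $\chi(m)\le((b-1)W/(2k))^k$. Integrating over $t\ge k$ gives $\mu(m)\ge a^k$, where $a=(1-e^{1-b})/(2e)$. Choose $k=\lfloor\ln N/(4\ln(1/a))\rfloor$. For large $N$ and $W\le c_b\ln N$, Lemma 6 gives risk at least $N^{-1/4}/80$.

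## IV. Discussion and Open Questions

For memoryless delays with a known rate floor, we determined the cost of every observation window up to absolute constants. A learner can stop while as much as a fraction $N^{-c_*}$ of the labels is outstanding and still reach accuracy of order $N^{-1/2}$. It must use arrival times to do so. A fixed number of bins saves only order $\ln\ln N$ time over the usual wait.

Several questions remain. First, what replaces $c_*$ when the rates lie in $[1,b]$? Remark 17 gives the order of the critical window and leaves its constant open. Second, how many bins are needed within $O(1)$ of the critical window? Theorem 13 places the answer between orders $\ln N$ and $\ln^2N$. Finally, our results are worst-case and we have not optimized their constants. How much waiting the weight (7) saves at practical sample sizes is untested.

## References

[1] M. Gaikwad, "Delay Complexity Dimension: Learning with delayed and censored labels," arXiv:2610.18935, 2026.

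[2] O. Chapelle, "Modeling delayed feedback in display advertising," *KDD*, 2014.

[3] R. Maller and S. Zhou, "Estimating the proportion of immunes in a censored sample," *Biometrika*, 1992.

[4] M. Escobar-Bach and I. Van Keilegom, "Non-parametric cure rate estimation under insufficient follow-up using extremes," arXiv:1804.01528, 2018.

[5] E. Greenshtein, "Consistent empirical Bayes estimation of the mean of a mixing distribution with applications to treatment of nonresponse," arXiv:2511.15373, 2025.

[6] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[7] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[8] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[9] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, 1956.

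[10] L. Aizenberg, *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

[11] A. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] R. Paley and N. Wiener, *Fourier Transforms in the Complex Domain*. AMS, 1934.

[13] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[14] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[15] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, 2019.
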